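\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\GF}{\mathbb{GF}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\CIC}{\mathcal{C}_{\mathrm{IC}}}
\newcommand{\CTIM}{\mathcal{C}_{\mathrm{TIM}}}

\title{The Index Coding Bound for Topological Interference\\ Management, without Network Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In topological interference management, one code must serve every channel realization that is consistent with a known topology and, in the wireless case, with a nominal SNR. Jafar showed that the degrees-of-freedom (DoF) region of such a wireless network, and the normalized capacity region of its wired counterpart, lie inside the capacity region of the complementary index coding problem. The wireless proof relies on the network equivalence theorem of Koetter, Effros and M\'edard. A short, self-contained proof is given here, for arbitrary topologies, arbitrary groupcast demands and nonlinear codes. Fano's inequality finds a single channel output at which a large set of message tuples is decoded correctly, and the translates of this set form a zero-error index code. For $S$ single-antenna sources, the argument also lowers the finite-SNR scaling factor of the bound from $\log(1+S^2\SNR)$ to $\log(1+S\,\SNR)$, which is the smallest factor valid for all such networks.
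\end{abstract}

\section{Introduction}
Transmitters in a large network may know which receivers can hear them while knowing little else about the channels. The study of this setting, called topological interference management (TIM), rests on a connection found by Jafar \cite{Jafar} with the index coding problem of Birk and Kol \cite{BK}. Let one sender broadcast to all destinations over a noiseless link. Give each destination, as side information (``antidotes''), the messages of the sources that it could not hear. The main theorem of \cite{Jafar} states that the capacity region of this index coding problem is an outer bound for TIM. Every index coding converse thereby becomes a converse for wired and wireless networks. The purpose of this work is to prove that theorem more simply.

\subsection{The Role of Noise}
For a suitable channel realization, a destination that has its antidotes can compute its received signal from the sum of all transmitted signals. Over a finite field this sum can be sent on the noiseless link. In a wireless network the sum is complex valued and noisy, and the link carries only finitely many bits. Rounding the sum does not immediately help, since an arbitrary decoder need not tolerate the rounding error.

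In \cite{Jafar}, the sources are allowed to cooperate, the network is reduced to a multiple input single output channel, and that channel is replaced by a bit pipe through the network equivalence theorem \cite{KEM}. The last step carries the difficulty. Its proof stacks many copies of the network, protects the messages with outer channel codes, and emulates the noisy channel with a random source code. Yi and Gesbert \cite[Theorem 8]{YG} follow the same route for cooperating transmitters. We know of no earlier proof of the wireless bound that avoids it.

\subsection{A Single Output Suffices}
The channel does not have to be emulated. We fix one output $y$ once and for all, and look at the set of message tuples that all destinations decode correctly from $y$. Fano's inequality shows that this set is large for some $y$. A small number of shifts then suffices to move every message tuple into the set, and the sender only has to announce which shift to use. Beyond elementary properties of entropy, the only fact used without proof is that the Gaussian distribution maximizes differential entropy for a given variance.

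\subsection{Relationship to Prior Work}
The choice of channel realization and the cancellation by antidotes, which make up the first step of our proof, are taken from \cite{Jafar}. The list form of Fano's inequality is classical; see, e.g., \cite{AGK}. Covering by random translates is also classical \cite{Ahlswede}. In index coding it appears as the passage from one large independent set of the confusion graph to a coloring, in Alon et al.\ \cite[Theorem 1.1]{AHLSW}, and the confusion graph approach is extended to capacity regions by Arbabjolfaei and Kim \cite{AK}. Langberg and Effros \cite{LE} use a related pre-encoding to turn small-error index codes into zero-error codes. These index coding results start from a noiseless link. Our contribution is the observation that the two classical tools apply directly to the noisy output and together replace network equivalence. Both are proved below where they are used.

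\section{Problem Statement}\label{sec:problem}
We use the model of \cite{Jafar}, with sources $S_1,\ldots,S_S$, destinations $D_1,\ldots,D_D$, a topology matrix $\mathcal{T}=[t_{ij}]\in\{0,1\}^{D\times S}$ and a field $\mathbb{F}$. Logarithms are to base 2, except for $\ln$.

\medskip
\noindent{\bf Message Sets:} Each of the messages $W_1,\ldots,W_K$ originates at one source and is desired by one or more destinations. If $D_i$ desires a message of $S_j$, the link between them is called desired, and $t_{ij}=1$. At block length $N$ and rates $R=(R_1,\ldots,R_K)$, the tuple $\bW=(W_1,\ldots,W_K)$ is uniform on the additive group
\[
\M=\mathbb{Z}_{m_1}\times\cdots\times\mathbb{Z}_{m_K},\qquad m_k=\lceil 2^{NR_k}\rceil .
\]
For $w\in\M$, we write $w(S_j)$ for the coordinates that originate at $S_j$, and $w(D_i)$ for those desired by $D_i$.

\medskip
\noindent{\bf Channel:} Source $S_j$ sends $X_j=f_j(\bW(S_j))\in\mathbb{F}^N$. Destination $D_i$ observes
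\[
Y_i=\sum_{j=1}^S h_{ij}X_j+Z_i
\]
and outputs an estimate $\phi_i(Y_i)$ of $\bW(D_i)$. The coefficients are constant in time, and $h_{ij}\neq0$ exactly when $t_{ij}=1$.

\medskip
\noindent{\bf Achievable Rates:} The encoders $f_j$ do not depend on the values of the nonzero coefficients. The (measurable) decoders $\phi_i$ may depend on the desired coefficients. A rate vector is achievable if there is a sequence of such codes whose error probability tends to zero for every admissible channel realization. The closure of the set of achievable rate vectors is denoted $\CTIM$, in bits per channel use.

\subsection{Wireless Networks}
Here $\mathbb{F}=\mathbb{C}$, and $Z_i$ is independent of $\bW$ with i.i.d.\ $\mathcal{CN}(0,N_o)$ entries. The power constraint is $\mathrm{E}\|X_j\|^2\le NP_j$, averaged over the messages. Desired links satisfy $|h_{ij}|^2P_j/N_o\ge\SNR$, and the other nonzero links have unknown values. As in \cite[Appendix C.1]{Jafar}, one admissible realization is
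\begin{equation}\label{eq:ref}
h_{ij}=t_{ij}\,g_j,\qquad g_j=\sqrt{\SNR\,N_o/P_j}.
\end{equation}
The region $\mathcal{DOF}$ is the closure of the set of limits of $R/\log\SNR$, for achievable $R=R(\SNR)$, as $\SNR\to\infty$.

\subsection{Wired Networks}
Here $\mathbb{F}=\GF$ is a finite field, $Z_i=0$, and the nonzero coefficients are arbitrary. In particular $h_{ij}=t_{ij}g_j$ with $g_j=1$ is admissible. In both settings we call $h_{ij}=t_{ij}g_j$ the \emph{reference realization}.

\section{Results}
Let $\CIC$ be the capacity region of the index coding problem that has the same messages and demands, and in which $D_i$ knows the messages of $S_j$ exactly when $t_{ij}=0$. Appendix \ref{app:ic} gives the definitions, and Appendix \ref{app:proofs} contains the proofs. Theorem numbers in \cite{Jafar} refer to the arXiv version.

\subsection{The Index Coding Bound}
\begin{theorem}\label{thm:main}
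For every topology and all message sets in the model of Section \ref{sec:problem},
\begin{equation}\label{eq:main}
\CTIM\subset C_o\cdot\CIC,\qquad
C_o=\begin{cases}\log|\GF| & \mbox{(wired, any finite field)},\\
\log(1+S\,\SNR) & \mbox{(wireless, any $\SNR>0$)}.\end{cases}
\end{equation}
In the wireless case it follows that $\mathcal{DOF}\subset\CIC$.
\end{theorem}
The wired inclusion and the DoF inclusion together are Theorem 4.1 of \cite{Jafar}. The proof there gives (\ref{eq:main}) with $\log(1+S^2\SNR)$ in the wireless case. The smaller factor arises because our argument keeps the transmitted signals independent.

\medskip
{\it Remark:} No smaller factor works for all networks with $S$ sources. Let a single destination hear all sources and desire one message from each. It has no antidotes, so the symmetric index coding capacity is $1/S$. Time division, with power $SP_j$ during the turn of $S_j$, achieves $\frac1S\log(1+S\,\SNR)$ per message.

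\subsection{Linear Schemes}
Linear schemes are defined in Appendix \ref{app:ic}. For them the bound has a companion statement \cite[Theorem 4.2]{Jafar}. Its original proof is already immediate, and we include it for completeness.
\begin{theorem}\label{thm:linear}
Over the same field $\mathbb{F}$, linear schemes achieve the same normalized rates (DoF, if $\mathbb{F}=\mathbb{C}$) in the TIM problem and in the associated index coding problem.
\end{theorem}

\subsection{Symmetric MIMO}
Suppose that every node of a wireless network has $\Gamma$ antennas, and that every singular value $\lambda$ of a desired channel matrix satisfies $\lambda^2P_j/(\Gamma N_o)\ge\SNR$. As in \cite{Jafar}, the realization $H_{ij}=t_{ij}g_j\mathbf{I}_\Gamma$ with $g_j=\sqrt{\Gamma\,\SNR\,N_o/P_j}$ is admissible. The same proof then recovers \cite[Theorem 4.17]{Jafar}.
\begin{corollary}\label{cor:mimo}
In this model $\CTIM\subset\Gamma\log(1+S\,\SNR)\cdot\CIC$. Hence the DoF region, normalized by $\Gamma\log\SNR$, lies in $\CIC$.
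\end{corollary}

\section{Discussion}
The simplification concerns the wireless bound, since the wired proof in \cite{Jafar} was already elementary. Two features of index coding make it possible: one encoder sees all the messages, and a known shift of the messages can be applied and undone separately at each destination. General networks lack the first feature, so the argument does not reprove the network equivalence theorem.

Like the original proof, ours uses reliability only at the reference realization. It therefore also covers the wireless networks of \cite{Jafar} with weak links below the noise floor, because those links are allowed to vanish. It says nothing about codes that are required to work only for almost every realization, and it does not address the reverse inclusion for nonlinear codes.

\appendix
\section{Index Coding Problem}\label{app:ic}
\noindent{\bf Antidotes:} The antidote matrix is $a_{ij}=1-t_{ij}$. Destination $D_i$ knows $\bW(S_j)$ for every $j$ with $a_{ij}=1$.

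\medskip
\noindent{\bf Achievable Rates:} An index code of length $n$ maps the message tuple to $n$ bits, which all destinations receive. Each destination estimates its desired messages from these bits and its antidotes. The region $\CIC$ is the closure of the set of vectors $r$ for which codes with message sizes $\lceil 2^{nr_k}\rceil$ have vanishing error probability as $n\to\infty$. A zero-error code can be used repeatedly without error. Hence a single zero-error code with message sizes $m_k$ and length at most $n$ shows that $r\in\CIC$ whenever $0\le r_k\le(\log m_k)/n$ for all $k$.

\medskip
\noindent{\bf Linear Schemes:} Call $S_j$ \emph{present} at $D_i$ if $t_{ij}=1$ in the TIM problem, or if $a_{ij}=0$ in the index coding problem. In either problem, a linear scheme of normalized rates $b_k/N$ consists of precoders $\mathbf{V}_k\in\mathbb{F}^{N\times b_k}$ and, for each $W_k$ desired by $D_i$, a combiner $\mathbf{U}_{ik}\in\mathbb{F}^{b_k\times N}$, such that
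\begin{enumerate}
\item $\mathbf{U}_{ik}\mathbf{V}_{k'}=0$ for each $k'\ne k$ whose source is present at $D_i$;
\item $\mathbf{U}_{ik}\mathbf{V}_k$ is invertible.
\end{enumerate}
In the TIM problem each source sends the sum of its precoded messages. In the index coding problem the broadcast link carries the sum of all precoded messages as symbols of $\mathbb{F}$ (with additive Gaussian noise if $\mathbb{F}=\mathbb{C}$), and each destination subtracts its antidotes before combining.

\section{Proofs}\label{app:proofs}
\subsection{Proof of Theorem \ref{thm:main}}
Let $R$ be achievable. Take a code of block length $N$, and let $\epsilon_N\to0$ be its error probability at the reference realization. Assume that $N$ is large enough that $D\epsilon_N<1$. For $w\in\M$, put $s_j(w)=g_jf_j(w(S_j))$.

\medskip
\noindent{\bf Step 1: A common output.} Let $Z$ be independent of $\bW$ and distributed as the noise at one destination, and set
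\[
Y=\sum_{j=1}^S s_j(\bW)+Z .
\]
For $y\in\mathbb{F}^N$, define the list
\begin{equation}\label{eq:list}
G_y=\Big\{w\in\M:\ \phi_i\Big(y-\sum_{j:\,t_{ij}=0}s_j(w)\Big)=w(D_i)\ \mbox{ for all } i\Big\}.
\end{equation}
For each $i$, the vector $Y-\sum_{j:\,t_{ij}=0}s_j(\bW)$ has the same joint distribution with $\bW$ as $Y_i$ does. By the union bound,
\[
\Pr(\bW\notin G_Y)\le D\epsilon_N .
\]
We also have $I(\bW;Y)\le NC_o$. In the wired case this holds because $Y\in\GF^N$. In the wireless case the $s_j(\bW)$ and $Z$ are independent, so their variances add, and $\mathrm{E}\|Y-\mathrm{E}Y\|^2\le NN_o(1+S\,\SNR)$. The Gaussian maximum entropy bound then gives $I(\bW;Y)=h(Y)-h(Z)\le N\log(1+S\,\SNR)$.

\medskip
\noindent{\bf Step 2: Some list is large.} Fix $y^*$ for which $|G_{y^*}|$ is largest, and write $G=G_{y^*}$. This set is nonempty because $D\epsilon_N<1$. Let $B$ be the indicator of the event $\bW\notin G_Y$. Given $Y$ and $B=0$, the tuple $\bW$ takes at most $|G|$ values. Therefore
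\[
\log|\M|-NC_o\ \le\ H(\bW|Y)\ \le\ H(B)+H(\bW|Y,B)\ \le\ 1+\log|G|+D\epsilon_N\log|\M| .
\]
Since $\log|\M|=O(N)$, the density $p=|G|/|\M|$ satisfies
\begin{equation}\label{eq:density}
\log(1/p)\le NC_o+o(N).
\end{equation}

\noindent{\bf Step 3: Its translates form an index code.} Draw $L=\lfloor p^{-1}\ln|\M|\rfloor+1$ shifts $u_1,\ldots,u_L$ independently and uniformly from $\M$. The expected number of $w\in\M$ with $w+u_\ell\notin G$ for all $\ell$ is
\[
|\M|(1-p)^L\le|\M|e^{-pL}<1 .
\]
So we can fix shifts for which no such $w$ exists.

Given the message tuple $w$, the sender broadcasts an index $\ell$ such that $v=w+u_\ell\in G$. Destination $D_i$ knows $u_\ell$. For every $j$ with $t_{ij}=0$ it also knows $w(S_j)$, and hence $v(S_j)$ and $s_j(v)$. By (\ref{eq:list}), it can compute
\[
\phi_i\Big(y^*-\sum_{j:\,t_{ij}=0}s_j(v)\Big)-u_\ell(D_i)\ =\ v(D_i)-u_\ell(D_i)\ =\ w(D_i).
\]
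This is a zero-error index code with message sizes $m_k\ge2^{NR_k}$. By (\ref{eq:density}), its length is
\[
\lceil\log L\rceil\le\log(1/p)+\log(1+\ln|\M|)+1\le NC_o+o(N).
\]

Thus $R/(C_o+\delta)\in\CIC$ for every $\delta>0$. Since $\CIC$ is closed, (\ref{eq:main}) follows. In the wireless case $C_o/\log\SNR\to1$, so every limit of $R/\log\SNR$ is a limit of points $R/C_o\in\CIC$. Hence $\mathcal{DOF}\subset\CIC$.\hfill\QED

\subsection{Proof of Theorem \ref{thm:linear}}
Since $a_{ij}=1-t_{ij}$, the same sources are present at $D_i$ in the two problems. The two problems therefore impose the same conditions on the matrices $\mathbf{U}_{ik}$ and $\mathbf{V}_k$.\hfill\QED

\subsection{Proof of Corollary \ref{cor:mimo}}
Repeat the proof of Theorem \ref{thm:main} with $Y\in\mathbb{C}^{\Gamma N}$. Now $\mathrm{E}\|Y-\mathrm{E}Y\|^2\le\Gamma NN_o(1+S\,\SNR)$, so Step 1 holds with $C_o=\Gamma\log(1+S\,\SNR)$. Steps 2 and 3 are unchanged.\hfill\QED

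\begin{thebibliography}{9}
\bibitem{Jafar} S. A. Jafar, ``Topological interference management through index coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 1, pp. 529--568, 2014. arXiv:1301.3106.

\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998, pp. 1257--1264.

\bibitem{KEM} R. Koetter, M. Effros, and M. M\'edard, ``A theory of network equivalence, Part I: Point-to-point channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 2, 2011. arXiv:1007.1033.

\bibitem{YG} X. Yi and D. Gesbert, ``Topological interference management with transmitter cooperation,'' arXiv:1412.0823, 2014.

\bibitem{AGK} R. Ahlswede, P. G\'acs, and J. K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol. 34, pp. 157--177, 1976.

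\bibitem{Ahlswede} R. Ahlswede, ``Coloring hypergraphs: A new approach to multi-user source coding,'' Parts I and II, \emph{J. Combin. Inform. System Sci.}, vol. 4, 1979, and vol. 5, 1980.

\bibitem{AHLSW} N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, ``Broadcasting with side information,'' in \emph{Proc. IEEE FOCS}, 2008, pp. 823--832. arXiv:0806.3246.

\bibitem{AK} F. Arbabjolfaei and Y.-H. Kim, ``Structural properties of index coding capacity using fractional graph theory,'' arXiv:1504.06761, 2015.

\bibitem{LE} M. Langberg and M. Effros, ``Network coding: Is zero error always possible?'' arXiv:1102.3162, 2011.
\end{thebibliography}

\end{document}
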